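\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\av}{\operatorname{av}}
\newcommand{\supp}{\operatorname{supp}}

\title{Stochastic games under interval averages and medial limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Neyman showed that the Big Match can fail to have a value when expected stage payoffs are aggregated by a translation-invariant charge. His charge is built from an arbitrary nonprincipal ultrafilter, and his proof exploits nonmeasurability. We ask whether a better ultrafilter, or a measurable charge, restores the value in all finite two-player zero-sum stochastic games. Consider the charges obtained as a single limit, along a nonprincipal ultrafilter $\U$, of averages over intervals whose lengths tend to infinity. We prove that every game has a value under every such charge if and only if $\U$ is rapid. When the intervals are widely separated, a series test on their lengths decides the question for each individual charge. Measurability does not suffice. Assuming the continuum hypothesis, we construct a game with no value under a translation-invariant medial limit, that is, a universally measurable charge that commutes with expectation. Under the same charge, every absorbing game has its usual value.
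\end{abstract}

\maketitle

\section{Introduction}

Neyman \cite{Ney26}, following Flesch, Predtetchinski, Sudderth and Venel \cite{FPSV}, evaluates the stream of expected stage payoffs by a charge on the set of stages. Under a limit of Ces\`aro averages, every stochastic game has a value, by the theorem of Mertens and Neyman \cite{MN81}. Neyman constructs a translation-invariant charge under which the Big Match has lower value $0$ and upper value $1/2$. Here and below, a \emph{game} is a two-player zero-sum stochastic game with finitely many states and actions.

Neyman's charge is an iterated ultrafilter limit of interval averages. Any nonprincipal ultrafilter serves equally well in its construction. The charge is also far from measurable: the sets of mass one have outer probability one under coin tossing, and this is how Player~2 finds a good reply. We ask whether the value can be saved by choosing the ultrafilter with care, or by requiring the charge to be measurable.

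For the first question we consider the basic charges of \cite[Section~2]{Ney26},
\[
 \mu_{J,\U}(g)=\lim_{k\to\U}\frac1{|J_k|}\sum_{t\in J_k}g_t ,
\]
where the $J_k$ are intervals with $|J_k|\to\infty$. Theorem~\ref{thm:rapid} shows that every game has a value under $\mu_{J,\U}$, for every such sequence $J$, if and only if $\U$ is rapid. In particular, the existence of an ultrafilter with this property is independent of ZFC.

Behind this equivalence is a series test. Every game has an exponent $\beta>0$, read off from the expansion of its discounted values. By Theorem~\ref{thm:series}, the game has its usual value under $\mu_{J,\U}$ if
\begin{equation}\label{eq:test}
 \sum_{k\in A}|J_k|^{-\beta}<\infty\qquad\text{for some }A\in\U .
\end{equation}
Theorem~\ref{thm:sharp} shows that the test is exact. For each $m$ there is a game $\Gamma_m$, with four nonabsorbing states and exponent $\beta=1/m$, that for sufficiently separated intervals has a value only if \eqref{eq:test} holds. It follows that, given any finite list of games, there is a translation-invariant charge under which these games and all absorbing games have a value while some other game does not.

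For the second question we consider medial limits. Under a medial limit, the payoff is the expectation of a universally measurable function of the play. For bounded Borel functions of the play the value always exists \cite{Mar98,MS98}. Theorem~\ref{thm:medial} gives, under the continuum hypothesis, a game and a translation-invariant medial limit $\mu$ with
\[
 \sup_\sigma\inf_\tau\mu(\sigma,\tau)\le-\frac14
 <\frac14\le\inf_\tau\sup_\sigma\mu(\sigma,\tau).
\]
Some hypothesis beyond ZFC is needed, since it is consistent that there are no medial limits \cite{Lar09}. The mechanism is different from Neyman's. The charge has three components, and the outcome of the game depends on the cyclic order in which their mass arrives. The charge is constructed so that the player who responds can choose this order.

Apart from \cite{Ney26}, the closest work is that of Ziliotto \cite{Zil16} on countably additive weights. He proves that the weighted values converge under a condition involving the leading exponent of the discounted values. He shows that the condition is sharp by adding a waiting action to a game of Vigeral \cite{Vig13}, which lets a player exploit stages of weight zero. He also shows that uniformly good strategies need not exist for nonmonotone weights. We borrow his use of waiting and of weightless gaps. In his setting each evaluation has a value, whereas our concern is the existence of the value under one fixed evaluation.

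\section{Games, charges and ultrafilters}

\paragraph{Games and charges.}
The players use behavior strategies and observe all past states and actions. Player~1 maximizes. The state and the payoff at stage $t$ are $z_t$ and $x_t$, and $g^{\sigma,\tau}_t=\E_{\sigma,\tau}[x_t]$. A game is \emph{absorbing} if every state but one is absorbing with a constant payoff.

A \emph{charge} is a finitely additive probability on all subsets of $\N=\{1,2,\dots\}$. We identify it with its integral, a positive linear functional on bounded sequences. It is \emph{translation-invariant} if $\mu(Sg)=\mu(g)$, where $(Sg)_t=g_{t+1}$. Put
\[
 \mu(\sigma,\tau)=\mu(g^{\sigma,\tau}),\qquad
 \underline v(\mu)=\sup_\sigma\inf_\tau\mu(\sigma,\tau),\qquad
 \overline v(\mu)=\inf_\tau\sup_\sigma\mu(\sigma,\tau).
\]
The game \emph{has a value under} $\mu$ if $\underline v(\mu)=\overline v(\mu)$.

\paragraph{Exponents.}
Let $v_\lambda$ be the vector of normalized $\lambda$-discounted values. Bewley and Kohlberg \cite{BK76} proved that, for small $\lambda$, it is a convergent power series in $\lambda^{1/n}$ for some integer $n$. We write $v=\lim_{\lambda\to0}v_\lambda$ and call $v(z_1)$ the \emph{usual value}.

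A number $\beta>0$ is an \emph{exponent} of the game if there is a constant $K$ such that, for all sufficiently small $\lambda$ and $\lambda'$,
\[
 \|v_\lambda-v_{\lambda'}\|_\infty\le K|\lambda^\gamma-(\lambda')^\gamma|,
 \qquad\text{where }\gamma=\frac{\beta}{1+\beta}.
\]
Every game has an exponent: we may assume $n\ge2$ and take $\gamma=1/n$.

\paragraph{Interval averages.}
Throughout, $\U$ is a nonprincipal ultrafilter on $\N$, and $J=(J_k)$ is a sequence of finite nonempty intervals whose lengths $N_k$ tend to infinity. Write $\av_k(g)=N_k^{-1}\sum_{t\in J_k}g_t$. Then $\mu_{J,\U}(g)=\lim_{k\to\U}\av_k(g)$ is a translation-invariant charge.

We call $J$ \emph{spaced} if each interval precedes the next and is itself preceded by a nonempty gap. The $k$th \emph{gap} consists of the stages strictly between $J_{k-1}$ and $J_k$, or of those before $J_1$ if $k=1$. Its length is $G_k$.

\paragraph{Rapid ultrafilters.}
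The ultrafilter $\U$ is \emph{rapid} if, for all integers $m_1<m_2<\cdots$, there is $A\in\U$ whose $i$th element is at least $m_i$ for every $i$. Rapid ultrafilters exist under the continuum hypothesis, and it is consistent with ZFC that there are none \cite{Mil80}.

\paragraph{Medial limits.}
A charge $\mu$ that vanishes on finite sets is a \emph{medial limit} if, for every Borel probability $P$ on $[0,1]^\N$, the function $x\mapsto\mu(x)$ is measurable for the completion of $P$ and
\[
 \int\mu(x)\,dP(x)=\mu\Bigl(\Bigl(\int x_t\,dP(x)\Bigr)_{t\ge1}\Bigr).
\]
Mokobodzki constructed such charges under the continuum hypothesis; see \cite{Mey73}.

\medskip
We shall use the following fact, which is \cite[Lemma~11]{Ney26} for a two-letter alphabet.

\begin{lemma}\label{lem:outer}
Let $0<p<1$, and let $P_p$ be the law on $\{L,R\}^\N$ of independent coordinates equal to $L$ with probability $p$. Every Borel set of positive $P_p$-probability contains a sequence $a$ with $\{k:a_k=L\}\in\U$.
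\end{lemma}

\section{A sufficient condition for the value}

In this section the intervals may overlap.

\begin{theorem}\label{thm:series}
Suppose that either
\begin{enumerate}
\item $\beta$ is an exponent of the game and $\sum_kN_k^{-\beta}<\infty$, or
\item the game is absorbing and $\sum_ke^{-cN_k}<\infty$ for every $c>0$.
\end{enumerate}
Then, for every $\varepsilon>0$, Player~1 has a strategy $\sigma$ such that
\[
 \liminf_{k\to\infty}\av_k(g^{\sigma,\tau})\ge v(z_1)-\varepsilon
 \qquad\text{for every }\tau,
\]
and the dual statement holds for Player~2. Consequently, the game has its usual value under $\mu_{J,\U}$ whenever one of the two hypotheses holds for a subsequence $(J_k)_{k\in A}$ with $A\in\U$.
\end{theorem}

The proof uses the counter and the potential of Mertens and Neyman \cite{MN81}. Their strategy may spend, during $J_k$, a surplus accumulated earlier. We prevent this by lowering the counter when $J_k$ begins. The series measures the total cost of doing so.

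\begin{proof}
Normalize the payoffs to lie in $[0,1]$ and let $0<\varepsilon\le1/7$. We prove the bound with $13\varepsilon$ in place of $\varepsilon$.

\medskip\noindent\textbf{Step 1: Choice of discount rates.}
We choose $M>0$, a decreasing integrable function $\lambda:[M,\infty)\to(0,1)$, and functions $u_s$, $s\ge M$, from the states to $[0,1]$. Put $\Psi(s)=\int_s^\infty\lambda$. We require that, for every $s$ and every state $z$, Player~1 have a mixed action $\xi_s(z)$ under which the payoff $x$ and the next state $z'$ satisfy
\begin{equation}\label{eq:sub}
 \E\bigl[\lambda(s)x+(1-\lambda(s))u_s(z')\bigr]\ge u_s(z)
\end{equation}
against every action of Player~2. We also require $\Psi(M)\le\varepsilon$, $u_M(z_1)\ge v(z_1)-\varepsilon$, and, for $s,s'\ge M$,
\begin{equation}\label{eq:slow}
\begin{gathered}
 |\lambda(s')-\lambda(s)|\le\varepsilon\lambda(s)\quad\text{if }|s'-s|\le2,\\
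 \|u_{s'}-u_s\|_\infty\le\varepsilon|\Psi(s')-\Psi(s)|.
\end{gathered}
\end{equation}

Under the first hypothesis, take $\lambda(s)=cs^{-1-\beta}$ and $u_s=v_{\lambda(s)}$, and let $\xi_s$ be optimal in the $\lambda(s)$-discounted game. Since $\lambda(s)^\gamma=c^\gamma s^{-\beta}$ and $\Psi(s)=cs^{-\beta}/\beta$, for large $s,s'$ we have
\[
 \|u_{s'}-u_s\|_\infty\le K\beta c^{\gamma-1}|\Psi(s')-\Psi(s)|.
\]
As $\gamma<1$, all requirements hold if first $c$ and then $M$ is large enough.

Under the second hypothesis, we may assume that $z_1$ is the nonabsorbing state and that $v(z_1)>\varepsilon$. Take $\lambda(s)=e^{-\varepsilon s/4}$ and $u_s=v-\varepsilon\mathbf 1_{\{z_1\}}$. For large $s$, the function $v_{\lambda(s)}-u_s$ is nonnegative at $z_1$ and zero elsewhere. Hence a discounted optimal action satisfies \eqref{eq:sub}, and all requirements hold for large $M$.

In both cases there is $k_0$ such that $\varepsilon N_k\ge M$ for $k\ge k_0$ and $\sum_{k\ge k_0}\Psi(\varepsilon N_k)\le\varepsilon$. Set
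\[
 c_t=\min\{\varepsilon N_k:k\ge k_0,\ \min J_k=t\},
\]
with $\min\emptyset=\infty$ and $\Psi(\infty)=0$. Then $c_t\ge M$ and $\sum_t\Psi(c_t)\le\varepsilon$.

\medskip\noindent\textbf{Step 2: The strategy and its potential.}
At stage $t$, Player~1 plays $\xi_{s_t}(z_t)$, where $s_1=M$ and
\begin{gather*}
 D_t=x_t-u_{s_t}(z_{t+1})+7\varepsilon,\\
 s'_{t+1}=\max(M,s_t+D_t),\qquad s_{t+1}=\min(s'_{t+1},c_{t+1}).
\end{gather*}
Note that $-1\le D_t\le2$. Fix $\tau$, write $\lambda_t=\lambda(s_t)$, and let $\E_t$ denote conditional expectation given the history up to $z_t$. By \eqref{eq:sub},
\[
 \E_t[u_{s_t}(z_{t+1})]-u_{s_t}(z_t)\ge\lambda_t(7\varepsilon-\E_tD_t).
\]
The difference $s'_{t+1}-s_t$ is at least $D_t$ and has absolute value at most $2$. So \eqref{eq:slow} gives
\[
 \Psi(s_t)-\Psi(s'_{t+1})\ge\lambda_t(D_t-2\varepsilon),
 \qquad
 \|u_{s'_{t+1}}-u_{s_t}\|_\infty\le4\varepsilon\lambda_t .
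\]
Lowering $s$ from $s'_{t+1}$ to $s_{t+1}$ decreases $u_s(z_{t+1})-\Psi(s)$ by at most $2\Psi(c_{t+1})$. Therefore $Y_t=u_{s_t}(z_t)-\Psi(s_t)$ satisfies
\[
 \E_t[Y_{t+1}-Y_t]\ge\varepsilon\lambda_t-2\Psi(c_{t+1}).
\]
Since $Y_1\ge v(z_1)-2\varepsilon$ and $Y_t\le1$, summing gives $\E Y_t\ge v(z_1)-4\varepsilon$ and $\sum_t\E\lambda_t\le2/\varepsilon$. By \eqref{eq:slow}, any two of the functions $u_s$ differ by at most $\varepsilon$, so
\begin{equation}\label{eq:level}
 \E[u_{s_t}(z_{t+1})]\ge\E Y_{t+1}-\varepsilon\ge v(z_1)-5\varepsilon .
\end{equation}

\medskip\noindent\textbf{Step 3: Payoffs on an interval.}
We have $s_{t+1}-s_t\le D_t+\mathbf 1_{\{s_t\le M+1\}}$. The expected number of stages with $s_t\le M+1$ is at most $C=2/(\varepsilon\lambda(M+1))$. For $k\ge k_0$, the counter is at most $\varepsilon N_k$ at the first stage of $J_k$. Hence $\sum_{t\in J_k}\E D_t\ge-\varepsilon N_k-C$, and \eqref{eq:level} yields
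\[
 \av_k(g^{\sigma,\tau})\ge v(z_1)-13\varepsilon-C/N_k .
\]
The hypotheses are unchanged when the players are interchanged, which gives the dual statement. Finally, if $A\in\U$, then $\mu_{J,\U}(g)$ lies between the lower and upper limits of $(\av_k(g))_{k\in A}$.
\end{proof}

\section{Games for which the condition is necessary}

A \emph{trap of order $m$} for Player~$i$ is a state in which Player~$i$, the \emph{prisoner}, chooses $d\in\{0,\dots,m\}$, and his opponent, the \emph{guard}, chooses $j\in\{0,\dots,m\}$. The stage payoff is the prisoner's worst payoff in the game. If $d>j$, the state does not change. If $d=j$, the prisoner \emph{escapes} and play moves to a prescribed state. If $d<j$, he is \emph{caught} and receives his worst payoff forever. These transitions are those of the one-position generalized Purgatory game of Hansen, Ibsen-Jensen and Miltersen \cite{HIM14}. Traps of order one appear in \cite{Vig13,Zil16}.

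The prisoner's \emph{$\delta$-rule} chooses $d$ with probability proportional to $\delta^{m-d}$. The guard's \emph{$\eta$-rule} chooses $j$ with probability proportional to $\eta^j$.

\begin{lemma}\label{lem:trap}
Let $\delta,\eta\in(0,1/2]$, and let $p_{\rm esc}$ and $p_{\rm cap}$ be the probabilities of escape and of capture in one stage.
\begin{enumerate}
\item Under the $\delta$-rule, $p_{\rm esc}\ge\delta^m/2$ and $p_{\rm cap}\le2\delta\,p_{\rm esc}$, whatever the guard does.
\item Under the $\eta$-rule, $\eta^m/2\le p_{\rm esc}\le\eta^m+p_{\rm cap}/\eta$, whatever the prisoner does.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider pure actions of the opponent. Both normalizing sums lie in $[1,2]$, which gives the two lower bounds. The bound on $p_{\rm cap}$ follows from $\sum_{d<j}\delta^{m-d}\le2\delta\cdot\delta^{m-j}$. Under the $\eta$-rule, the action $d=m$ has $p_{\rm esc}\le\eta^m$. An action $d<m$ is caught when $j=d+1$, so it has $p_{\rm cap}\ge\eta\,p_{\rm esc}$.
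\end{proof}

A stay in a trap contains at most one escape. Summing the bound on $p_{\rm cap}$ over the stages of a stay therefore shows that a prisoner who uses rules with parameters at most $\delta$ is caught during that stay with probability at most $2\delta$.

The game $\Gamma_m$ has absorbing states $0^*$ and $1^*$, with payoffs $0$ and $1$, and four other states $w,b,e_1,e_2$. It starts at $w$. The state $e_i$ is a trap of order $m$ for Player~$i$, from which an escape leads to $w$. The \emph{payoffs} at $w$ and the \emph{transitions} at $b$ are
\[
\begin{array}{c|cc}
 w&\text{Go}&\text{Wait}\\ \hline
 \text{Go}&1/2&1\\
 \text{Wait}&0&1/2
\end{array}
\qquad\qquad
\begin{array}{c|cc}
 b&L&R\\ \hline
 T&e_1&e_2\\
 B&1^*&0^*
\end{array}
\]
where Player~1 chooses the row. Play moves from $w$ to $b$ if both players choose Go, and otherwise stays at $w$. The payoff at $b$ is $1/2$. Thus the players agree on when to play one round of the Big Match, and a nonabsorbing outcome persists until its loser leaves the trap.

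\begin{lemma}\label{lem:exponent}
The game $\Gamma_m$ has usual value $1/2$ and exponent $1/m$.
\end{lemma}

\begin{proof}
Let $0<\lambda<1$, $\theta=\lambda^{1/(m+1)}$ and $u=(1-\theta)/2$. We check that
\[
 v_\lambda(w)=v_\lambda(b)=\tfrac12,\qquad v_\lambda(e_1)=u,\qquad v_\lambda(e_2)=1-u
\]
solves the Shapley equation. At $w$, the pair (Go, Go) is a saddle point. At $b$, the mixtures $T:B=1:\theta$ and $L:R=1:1$ each yield $1/2$ against every action. At $e_1$, the prisoner's $\theta$-rule yields against $j$ the expected continuation value
\[
 \frac12\cdot\frac{(1-\theta)\theta^{m-j}}{1-\lambda}
 +u\cdot\frac{1-\theta^{m-j}}{1-\lambda}=\frac u{1-\lambda}.
\]
The guard's $\theta$-rule yields the same against every $d$. The state $e_2$ is symmetric. So we may take $\gamma=1/(m+1)$, that is, $\beta=1/m$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $J$ be spaced, with $\sum_kG_k^{-1/m}<\infty$, and let $\mu=\mu_{J,\U}$. In $\Gamma_m$ we have $\overline v(\mu)=1/2$ and
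\[
 \underline v(\mu)=
 \begin{cases}
 1/2,&\text{if }\sum_{k\in A}N_k^{-1/m}<\infty\text{ for some }A\in\U,\\
 0,&\text{otherwise.}
 \end{cases}
\]
\end{theorem}

\begin{proof}
The convergent case follows from Theorem~\ref{thm:series} and Lemma~\ref{lem:exponent}. Assume that the series diverges on every member of $\U$, and fix $0<\varepsilon\le2^{-m}$. Since $\sum_kG_k^{-1/m}<\infty$, there are $\delta_k>0$ with $\sum_k2\delta_k\le\varepsilon$ and $G_k\delta_k^m\to\infty$. Put $\eta_k=(\varepsilon/N_k)^{1/m}$.

\medskip\noindent\textbf{Step 1: Careful strategies.}
Call a strategy of Player~$i$ \emph{careful} if it acts as follows. In the $k$th gap, it plays Wait at $w$ and the $\delta_k$-rule at $e_i$. During $J_k$, it plays $d=m$ at $e_i$ and the $\eta_k$-rule in the other trap. Against any opponent, a careful strategy has three properties.
\begin{enumerate}
\item[(a)] Player~$i$ is ever caught with probability at most $\varepsilon$.
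\item[(b)] The probability that $J_k$ begins in $b$ or $e_i$ tends to zero.
\item[(c)] If $E_k$ is the expected number of escapes of the opponent during $J_k$, then $\{k:E_k\le2\varepsilon\}\in\U$.
\end{enumerate}

The action $m$ is never caught. Since Player~$i$ waits in the gaps, each gap contains at most one stay at $e_i$. The total probability of capture is thus at most $\sum_k2\delta_k$, proving (a).

Because he waits, $J_k$ cannot begin in $b$. It begins in $e_i$ only if the state was $e_i$ throughout the gap, except perhaps at its first stage. This has probability at most $(1-\delta_k^m/2)^{G_k-1}\to0$, proving (b).

Let $\kappa_k$ be the probability that the opponent is caught during $J_k$. Then $\sum_k\kappa_k\le1$, and Lemma~\ref{lem:trap} gives $E_k\le\varepsilon+\kappa_k/\eta_k$. The sum of $\eta_k$ over $\{k:\kappa_k>\varepsilon\eta_k\}$ is finite, so this set is not in $\U$. This proves (c).

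\medskip\noindent\textbf{Step 2: The upper value.}
Fix $\tau$. Let $\sigma$ be a careful strategy that plays Go at $w$ during every $J_k$. At $b$, it plays $B$ if $\tau$ gives $L$ probability greater than $1/2$ at the current history, and $T$ otherwise.

Let $\varphi$ equal $0$ at $0^*$, $1$ at $1^*$, and $1/2$ elsewhere. Let $\psi$ agree with $\varphi$, except that $\psi(e_1)=0$ and $\psi(e_2)=1$. At $b$, the next values of $\varphi$ and $\psi$ have conditional expectation at least $1/2$. Inspecting the other states shows that both
\begin{gather*}
 \varphi(z_{t+1})-\varphi(z_t)+\mathbf 1_{\{\text{Player 1 is caught at }t\}},\\
 \psi(z_{t+1})-\psi(z_t)+\mathbf 1_{\{\text{Player 2 escapes at }t\}}
\end{gather*}
have nonnegative expectation. By (a), $\E\varphi(z_t)\ge1/2-\varepsilon$ for all $t$. By (b), $\E\psi(z_t)\ge1/2-\varepsilon-o(1)$ at the first stage of $J_k$. Hence $\E\psi(z_t)\ge1/2-\varepsilon-o(1)-E_k$ throughout $J_k$. Since $x_t\ge\psi(z_t)$ on $J_k$, property (c) gives $\mu(\sigma,\tau)\ge1/2-3\varepsilon$.

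Conversely, let Player~2 be careful, play Go during every $J_k$, and mix $L$ and $R$ equally at $b$. At $b$, the next values of $\varphi$ and $\psi$ now have conditional expectation exactly $1/2$, whatever Player~1 does. The symmetric argument bounds the payoff by $1/2+3\varepsilon$ against every $\sigma$. As $\varepsilon$ is arbitrary, $\overline v(\mu)=1/2$.

\medskip\noindent\textbf{Step 3: The lower value.}
We adapt the selection argument of \cite{Ney26}. Fix $\sigma$. For $a\in\{L,R\}^\N$, define a careful strategy $\tau_a$ as follows. At $w$ during $J_k$, it plays Go until (Go, Go) has occurred once in $J_k$, and Wait afterwards. At the resulting visit to $b$, it plays $a_k$. In the gaps it plays $j=0$ at $e_1$.

Let $F(a)$ be the probability of reaching $1^*$ under $(\sigma,\tau_a)$. This function is Borel, being a limit of functions of finitely many coordinates. Let $p_k(a)$ be the probability that a visit to $b$ is initiated during $J_k$ and Player~1 plays $B$ at that visit. It depends only on $a_1,\dots,a_{k-1}$, and $\sum_kp_k(a)\le1$. By (a),
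\[
 F(a)\le\varepsilon+\sum_kp_k(a)\mathbf 1_{\{a_k=L\}},
 \qquad\text{so}\qquad \int F\,dP_\varepsilon\le2\varepsilon .
\]
The set $\{F\le2\varepsilon\}$ therefore has positive probability. By Lemma~\ref{lem:outer}, it contains a sequence $a$ with $\{k:a_k=L\}\in\U$.

Consider $k$ with $a_k=L$. Suppose that $1^*$ is never reached, that $J_k$ does not begin in $b$ or $e_2$, and that Player~1 does not escape during $J_k$. Then every payoff in $J_k$ is $0$, except possibly at one stage in $w$ and one stage in $b$. By (b),
\[
 \av_k(g^{\sigma,\tau_a})\le F(a)+o(1)+E_k+1/N_k .
\]
By (c), $\mu(\sigma,\tau_a)\le4\varepsilon$. Hence $\underline v(\mu)=0$.
\end{proof}

\section{Rapid ultrafilters}

We first draw two conclusions about individual charges.

\begin{corollary}\label{cor:test}
Let $J$ be spaced, with $\sum_kG_k^{-\beta}<\infty$ for every $\beta>0$. Every game has a value under $\mu_{J,\U}$ if and only if \eqref{eq:test} holds for every $\beta>0$. In that case the value is the usual one.
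\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:series}. If \eqref{eq:test} fails for some $\beta$, apply Theorem~\ref{thm:sharp} with $m\ge1/\beta$.
\end{proof}

\begin{corollary}\label{cor:hierarchy}
For every $m$ there is a translation-invariant charge under which $\Gamma_m$ has no value, while every absorbing game and every game with an exponent greater than $1/m$ has its usual value.
\end{corollary}

\begin{proof}
Take $J_k=\{k^{m+2}+1,\dots,k^{m+2}+k^m\}$. Then $N_k=k^m$ and $G_k\ge k^{m+1}$. The sets $A$ with $\sum_{k\in A}1/k<\infty$ form a proper ideal containing the finite sets, so some nonprincipal ultrafilter contains none of them. Apply Theorems~\ref{thm:series} and~\ref{thm:sharp}.
\end{proof}

Since every game has an exponent, any finite list of games keeps its values under this charge when $m$ is large. So no finite list suffices to test a charge. One game does suffice to test an ultrafilter.

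\begin{theorem}\label{thm:rapid}
For a nonprincipal ultrafilter $\U$, the following are equivalent, where $J$ ranges over all sequences of intervals whose lengths tend to infinity.
\begin{enumerate}
\item[(i)] $\U$ is rapid.
\item[(ii)] For every $J$, every game has its usual value under $\mu_{J,\U}$.
\item[(iii)] For every $J$, every game has a value under $\mu_{J,\U}$.
\item[(iv)] For every $J$, the game $\Gamma_1$ has a value under $\mu_{J,\U}$.
\end{enumerate}
\end{theorem}

\begin{proof}
What remains is the known description of rapid ultrafilters by convergent series \cite{Voj94}; we include the short argument.

Assume (i). Given $J$, choose $m_1<m_2<\cdots$ with $N_k\ge2^i$ for all $k\ge m_i$. Take $A\in\U$ whose $i$th element is at least $m_i$ for every $i$. Then $\sum_{k\in A}N_k^{-\beta}\le\sum_i2^{-i\beta}<\infty$ for every $\beta>0$, and Theorem~\ref{thm:series} gives (ii). Clearly (ii) implies (iii), and (iii) implies (iv).

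Assume (iv), and let $m_1<m_2<\cdots$. Choose spaced intervals with $N_k=\min\{i:k<m_i\}$ and $G_k=2^k$. By Theorem~\ref{thm:sharp}, $\sum_{k\in A}1/N_k<\infty$ for some $A\in\U$. After deleting finitely many elements, we may assume that the sum is less than $1$. Since $N_k\le i$ for $k<m_i$, the set $A$ has fewer than $i$ elements below $m_i$. This proves (i).
\end{proof}

\section{A medial limit under which the value does not exist}

The proof of Theorem~\ref{thm:sharp} still uses nonmeasurability, through Lemma~\ref{lem:outer}. The next construction does not.

\begin{theorem}\label{thm:medial}
There is a game $\Gamma^*$, with payoffs in $[-2,2]$, for which the following holds under the continuum hypothesis. There is a translation-invariant medial limit $\mu$ such that, in $\Gamma^*$,
\[
 \underline v(\mu)\le-\tfrac14\qquad\text{and}\qquad\overline v(\mu)\ge\tfrac14 .
\]
Every absorbing game has its usual value under $\mu$.
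\end{theorem}

The state of $\Gamma^*$ has two components, and at every stage each player chooses an action in each. The first component is a contest with three payoff functions, one for each of three types of stages. The game cannot observe the type of a stage. The second component lets either player enforce it.

A \emph{weight} is a finitely supported probability $\pi$ on $\N$, and $\pi(g)=\sum_t\pi(\{t\})g_t$. Write $\pi<\pi'$ if $\max\supp\pi<\min\supp\pi'$.

\subsection*{A contest in which order matters}

The first component is the \emph{holder} $h_t\in\{0,1,2\}$, where $0$ means nobody and $h_1=0$. At each stage, each player \emph{claims} or \emph{passes}. If both pass, the next holder is $0$. If exactly one claims, he is the next holder. If both claim, the holder is unchanged, except that $0$ is replaced by $1$. Define
\[
\begin{array}{c|ccc}
 &h=0&h=1&h=2\\ \hline
 r_1(h)&0&-2&0\\
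 r_2(h)&0&0&2\\
 r_3(h)&0&1&-1
\end{array}
\]
Thus holding is costly to Player~1 under $r_1$, costly to Player~2 under $r_2$, and desirable to both under $r_3$.

\begin{lemma}\label{lem:contest}
Let $\pi^\ell_n$, for $\ell\in\{1,2,3\}$ and $n\ge1$, be weights, and put
\[
 X_n=\sum_{\ell=1}^3\pi^\ell_n\bigl((r_\ell(h_t))_{t\ge1}\bigr).
\]
If $\pi^1_n<\pi^2_n<\pi^3_n<\pi^1_{n+1}$ for all $n$, Player~1 has a fixed schedule of claims that ensures $X_n\ge1$ for all $n$. If $\pi^2_n<\pi^1_n<\pi^3_n<\pi^2_{n+1}$ for all $n$, Player~2 has one that ensures $X_n\le-1$ for all $n$.
\end{lemma}

\begin{proof}
In the first case, let Player~1 claim at stage $t$ exactly when
\[
 \max\supp\pi^1_n\le t<\max\supp\pi^3_n\quad\text{for some }n.
\]
On $\supp\pi^1_n$ he is not the holder, so the first term of $X_n$ is $0$. On $\supp\pi^2_n$ the holder is never $0$. If Player~1 is the holder at some stage of this set, he remains so throughout $\supp\pi^3_n$, and $X_n\ge0+0+1$. Otherwise Player~2 is the holder throughout $\supp\pi^2_n$, and $X_n\ge0+2-1$. The argument does not depend on which player wins a tie at $h=0$, so it also proves the second case.
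\end{proof}

\subsection*{Enforcing the type}

The second component determines the stage payoff. It starts in a state $w$, where each player announces Wait, $1$, $2$ or $3$.
\begin{itemize}
\item If both announce the number $\ell$, the payoff is $r_\ell(h_t)$ and the component stays at $w$.
\item If exactly one waits, he receives his worst payoff, which is $-2$ for Player~1 and $2$ for Player~2. If both wait, the payoff is $0$. In both cases the component stays at $w$.
\item If they announce different numbers, the payoff is $0$ and a \emph{dispute} begins. The player who announced the larger number $\ell$ enters a trap of order $\ell$. If he escapes, his opponent enters a trap of order $4$. An escape from the latter trap leads to $w$.
\end{itemize}
The first component continues to evolve at all stages, even after a capture. This completes the definition of $\Gamma^*$.

Divide $\N$ into consecutive \emph{blocks}, indexed in lexicographic order by $(n,\ell)\in\N\times\{1,2,3\}$. With $q=2^n$, block $(n,\ell)$ consists of $q^9$ intervals of length $q^{10\ell+1}$, called \emph{windows}, each preceded by a gap of length $q^{41}$. Let $\omega^\ell_n$ be the uniform weight on the union of these windows. The lengths are chosen so that a prisoner can afford to leave a trap of order $\ell$ quickly in every window of the block, but cannot afford this for a trap of higher order.

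\begin{lemma}\label{lem:type}
For a strategy pair, write $g_t=\E[x_t]$ and $f^\ell_t=\E[r_\ell(h_t)]$. Player~1 has a way of playing the second component such that, for every schedule of his claims and every strategy of Player~2,
\[
 \liminf_{n\to\infty}\omega^\ell_n(g-f^\ell)\ge-\tfrac1{12},\qquad\ell=1,2,3 .
\]
Likewise, Player~2 can ensure $\limsup_n\omega^\ell_n(g-f^\ell)\le\frac1{12}$ for $\ell=1,2,3$.
\end{lemma}

\begin{proof}
The two arguments are the same, and we treat Player~1. In block $(n,\ell)$, put $\delta=q^{-10}/300$ and $\eta=q^{-8}$. Player~1 uses the $\delta$-rule as prisoner and the $\eta$-rule as guard. At $w$, he announces $\ell$ if the stage lies in a window in which no dispute has yet begun, and otherwise he waits. We bound four sources of loss, using Lemma~\ref{lem:trap}.

\medskip\noindent\emph{Capture.}
Disputes begin only in windows, at most one in each, and a dispute makes Player~1 a prisoner at most once. Since $\delta$ never increases, he is ever caught with probability at most
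\[
 \sum_{n\ge1}3q^9\cdot\frac{2q^{-10}}{300}=\frac1{50}.
\]

\medskip\noindent\emph{Windows that begin in a trap.}
A gap contains at most two escapes. Each stage spent in a trap produces an escape with probability at least $\delta^4/2$, whoever the prisoner is. So the expected number of stages of a gap spent in traps is at most $4\delta^{-4}$. A window begins in a trap only if the whole preceding gap is spent in traps. This has probability at most $4\delta^{-4}q^{-41}=O(1/q)$.

\medskip\noindent\emph{Escapes of Player~2.}
During the windows of the block, the expected number of escapes of Player~2 from traps of order greater than $\ell$ is at most
\[
 q^9q^{10\ell+1}\eta^{\ell+1}+1/\eta=q^{2\ell+2}+q^8\le2q^8,
\]
since he is caught at most once. The expected fraction of windows containing such an escape is thus at most $2/q$.

\medskip\noindent\emph{Time spent as a prisoner.}
If a dispute begun in a window sends Player~1 to the trap of order $\ell$, the expected number of stages of that window that he spends there is at most $2\delta^{-\ell}$. This is a fraction $O(1/q)$ of the window.

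\medskip
Now suppose that Player~1 is never caught. Consider a window that does not begin in a trap and contains no escape of Player~2 from a trap of order greater than $\ell$. If Player~2 has been caught, the payoff is $2$. Otherwise, until a dispute begins, the payoff is $r_\ell(h_t)$ or $2$. If Player~2 announces a number greater than $\ell$, he enters a trap of order greater than $\ell$. If he announces a smaller number, he enters the trap of order $4$ as soon as Player~1 escapes from the trap of order $\ell$. In both cases the payoff is then $2$ for the rest of the window.

So $x_t\ge r_\ell(h_t)$ on this window, except at the stage where the dispute begins and while Player~1 is in the trap of order $\ell$. Since $x_t-r_\ell(h_t)\ge-4$ always, the four bounds give
\[
 \omega^\ell_n(g-f^\ell)\ge-\tfrac4{50}-O(1/q).
\]
As $4/50<1/12$, the lemma follows.
\end{proof}

\subsection*{Proof of the theorem}

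\begin{proof}
We follow Mokobodzki's transfinite construction \cite{Mey73}, with added steps that answer each strategy.

\medskip\noindent\emph{Refinements.}
A sequence of weights $\pi'=(\pi'_n)$ \emph{refines} $\pi=(\pi_n)$ if, for every $k$, all but finitely many $\pi'_n$ belong to the convex hull of $\{\pi_j:j\ge k\}$. This relation is transitive, and subsequences are refinements. For every bounded $g$,
\begin{equation}\label{eq:refine}
 \liminf_n\pi_n(g)\le\liminf_n\pi'_n(g)\le\limsup_n\pi'_n(g)\le\limsup_n\pi_n(g).
\end{equation}
If $\min\supp\pi_n\to\infty$, the same holds for $\pi'$.

A sequence of successive refinements $\pi^{(1)},\pi^{(2)},\dots$ has a common refinement. For its $n$th term, take a term of $\pi^{(n)}$ that lies in the convex hull of $\{\pi^{(i)}_j:j\ge n\}$ for every $i\le n$.

\medskip\noindent\emph{The induction.}
By the continuum hypothesis, we can list the Borel probabilities on $[0,1]^\N$, the strategies of Player~1, and the strategies of Player~2 as $P_\alpha$, $\sigma_\alpha$ and $\tau_\alpha$, for $\alpha<\omega_1$. Starting from $(\omega^1,\omega^2,\omega^3)$, we successively refine a triple $(\pi^1,\pi^2,\pi^3)$ of sequences of weights. At limit ordinals we first take common refinements along a cofinal sequence. Step $\alpha$ consists of three operations.

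First, refine each $\pi^\ell$ so that $\pi^\ell_n(x)$ converges for $P_\alpha$-almost every $x$. This is possible because the functions $x\mapsto\pi^\ell_n(x)$ are bounded in $L^2(P_\alpha)$. A subsequence converges weakly, convex combinations of its tails converge in norm by Mazur's lemma, and a further subsequence converges almost surely.

Second, pass to subsequences, separately for each $\ell$, so that
\[
 \pi^1_n<\pi^2_n<\pi^3_n<\pi^1_{n+1}\qquad\text{for all }n.
\]
Let $\sigma'_\alpha$ combine the schedule of Lemma~\ref{lem:contest} with the rule of Lemma~\ref{lem:type}, and let $g$ and $f^\ell$ correspond to $(\sigma'_\alpha,\tau_\alpha)$. Lemma~\ref{lem:contest} gives $\sum_\ell\pi^\ell_n(f^\ell)\ge1$ for all $n$. Lemma~\ref{lem:type} and \eqref{eq:refine} then give $\liminf_n\sum_\ell\pi^\ell_n(g)\ge3/4$. Pass to a common subsequence along which each of the three terms converges. Then
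\begin{equation}\label{eq:high}
 \sum_{\ell=1}^3\lim_n\pi^\ell_n(g^{\sigma'_\alpha,\tau_\alpha})\ge\tfrac34 .
\end{equation}
By \eqref{eq:refine}, each of these limits is preserved by all later refinements, even those that change the order of the supports.

Third, pass to subsequences so that $\pi^2_n<\pi^1_n<\pi^3_n<\pi^2_{n+1}$ for all $n$. The same argument gives a strategy $\tau'_\alpha$ and a further common subsequence with
\begin{equation}\label{eq:low}
 \sum_{\ell=1}^3\lim_n\pi^\ell_n(g^{\sigma_\alpha,\tau'_\alpha})\le-\tfrac34 .
\end{equation}

\medskip\noindent\emph{The charge.}
Every point mass is among the $P_\alpha$. Hence, for each bounded $g$, the limit $\lim_n\pi^\ell_n(g)$ exists from some step onward and does not change afterwards. Call it $\mu_\ell(g)$. The functional $\mu_\ell$ is linear and positive, with $\mu_\ell(\mathbf 1)=1$, so it is a charge. It is translation-invariant by \eqref{eq:refine}, since $\omega^\ell_n(Sg-g)\to0$.

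For the sequence obtained at step $\alpha$, we have $\mu_\ell(x)=\lim_n\pi^\ell_n(x)$ for $P_\alpha$-almost every $x$. So $\mu_\ell$ is measurable for the completion of $P_\alpha$. With $\bar x_t=\int x_t\,dP_\alpha$, bounded convergence gives
\[
 \int\mu_\ell(x)\,dP_\alpha(x)=\lim_n\pi^\ell_n(\bar x)=\mu_\ell(\bar x).
\]
Therefore $\mu=(\mu_1+\mu_2+\mu_3)/3$ is a translation-invariant medial limit. By \eqref{eq:high} and \eqref{eq:low}, $\mu(\sigma'_\alpha,\tau_\alpha)\ge1/4$ and $\mu(\sigma_\alpha,\tau'_\alpha)\le-1/4$ for every $\alpha$. This proves the two bounds.

Finally, list all the windows as $J_1,J_2,\dots$. Their lengths satisfy $\sum_ke^{-cN_k}<\infty$ for every $c>0$. By \eqref{eq:refine}, $\mu(g)$ lies between the lower and upper limits of $\av_k(g)$. The assertion on absorbing games now follows from Theorem~\ref{thm:series}.
\end{proof}

\section{Other charges}

Two questions remain open here. The first concerns the separation assumption in Corollary~\ref{cor:test}. Condition \eqref{eq:test} is sufficient for arbitrary intervals, but it is not necessary when they overlap. For example, the intervals $J_k=\{1,\dots,k\}$ give every game a value along every nonprincipal ultrafilter, by \cite{MN81}. We do not know whether the corollary holds for all sequences of pairwise disjoint intervals.

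The second concerns the hypothesis of Theorem~\ref{thm:medial}. Composing a medial limit with Ces\`aro averaging gives a translation-invariant medial limit under which every game has its usual value, again by \cite{MN81}. Under the continuum hypothesis, both behaviors therefore occur among medial limits. We do not know whether the existence of a medial limit alone implies the existence of a translation-invariant one under which some game has no value.

\end{document}
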